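\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{frontmatter}
\title{Sketch Size versus Model Size in Locally Differentially Private Frequency Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learned sketch saves memory by keeping the items that a model predicts to be frequent out of its counters. Under local differential privacy (LDP) the server cannot see the items, so the learned sketch of Zhang, Lin and Yin sends the model to the clients. We determine what it costs to omit this step. Suppose that $n$ clients with i.i.d.\ items send one $\eps$-LDP report each, with $\eps\le1$. A server with $S$ bits of memory knows a set of $h\le1/\alpha$ predicted items and broadcasts $D$ bits in total. It must estimate the other frequencies, which have $\ell_2$ norm $O(\alpha)$, to within $\alpha$. Without privacy, logarithmic memory suffices with no broadcast. We prove that every LDP protocol with $n=\tilde O((\alpha\eps)^{-2})$ needs $S+D=\tilde\Omega(h)$, for any number of rounds. For a constant number of rounds, $D$ below a small constant times $h$, $h\le1/(\alpha\,\mathrm{polylog})$ and $S\ge\mathrm{polylog}$, the optimal number of clients is $\tilde\Theta((1+h/S)(\alpha\eps)^{-2})$. Finally, we give a class of distributions whose frequent items can be learned from the reports, with no predictor supplied. On this class, at constant $\eps$ and the optimal order of $n$, two phases use $O(\log^2n)$ bits of memory, while non-interactive protocols need $\tilde\Theta(\sqrt n)$ bits.
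\end{abstract}
\end{frontmatter}

\section{Introduction}

Estimating item frequencies is one of the main uses of local differential privacy (LDP)~\cite{KLNRS}. Each client randomizes its own item, and an untrusted server aggregates the reports. For a large domain the server stores a sketch in place of a full histogram~\cite{Apple,BNST}. The error then has two sources, privacy noise and hash collisions. Collisions with frequent items do the most damage to the estimates of rare ones.

Learned sketches~\cite{HIKV} remove these collisions. A model predicts the frequent items, and the server keeps them out of the counters. However, an LDP server does not know which item a report came from. Zhang, Lin and Yin~\cite{ZLY} therefore proposed a two-phase protocol, LDPLCM. It trains a model on the reports of some clients and sends the model to the rest. A client whose item is predicted to be frequent then randomizes a dummy value.

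This design requires a second round and a download, and it is not obvious that either is needed. With unlimited memory, one round already gives the optimal order of error~\cite{BS,DJW}. A server that knows the frequent items might be able to cancel their contribution by itself, given a suitable encoding. So we ask: \emph{can a model that stays on the server reduce the memory of a private sketch, and if not, how much of it must be sent?}

A lower bound faces two challenges. On the one hand, the encoding is arbitrary and the server knows exactly which items interfere. The rare items alone fit into a few counters, so the usual space bounds for sketches say nothing. On the other hand, all clients draw from the same distribution. The server can learn part of the interference from early reports and subtract it from later ones.

For the first challenge, we show that under any fixed encoding, most rare items can be \emph{masked} by small changes in the frequencies of a random set of frequent items. What the masks leave uncovered is spread over many directions. Our argument has exponential tails, so it survives a broadcast whose length is a constant fraction of the number of frequent items.

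For the second challenge, the obstacle is that the masks change over time while the frequencies do not. We rewrite part of the privacy noise as a random drift of the frequencies, arranged on a binary tree of time intervals. An interval communicates with the rest of the stream only through two memory states, and this limits the server's ability to notice a change of mask.

Let the server have $S$ bits of memory, know a set $H$ of at most $h$ predicted items, and broadcast $D$ bits. It must estimate frequencies outside $H$ to within $\alpha$, given that they have $\ell_2$ norm $O(\alpha)$. Items are i.i.d., each client reports once, and $\eps\le1$. Our contributions are as follows.
\begin{itemize}
\item For $h\le1/\alpha$, every protocol with $\tilde O((\alpha\eps)^{-2})$ clients has $S+D=\tilde\Omega(h)$, whatever the number of rounds (Theorem~\ref{thm:any}). A sketch with no predictor needs only $\tilde O(h)$ bits. At this sample size, a predictor kept on the server thus saves at most polylogarithmic factors in the worst case.
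\item For a constant number of rounds, $D\le h/C$ with $C$ a large constant, $h\le1/(\alpha\,\mathrm{polylog})$ and $S\ge\mathrm{polylog}$, the optimal number of clients is
\[
\tilde\Theta\Big(\frac{1+h/S}{\alpha^2\eps^2}\Big).
\]
It is attained with no broadcast, whereas $D=20h$ removes the term $h/S$ (Theorems~\ref{thm:tight} and~\ref{thm:upper}).
\item We give a class of distributions whose sets of frequent items have short descriptions. With no predictor, constant $\eps$ and the optimal order of $n$, learning and broadcasting the description takes $O(\log^2n)$ bits of memory. Non-interactive protocols need $\tilde\Theta(\sqrt n)$ bits (Theorem~\ref{thm:sep}).
\end{itemize}

Section~2 discusses earlier work and Section~3 defines the model. Section~4 proves the lower bounds. Section~5 gives the matching protocols and the separation, and Section~6 concludes.

\section{Related Works}

Bassily and Smith~\cite{BS} found the optimal error of LDP frequency estimation. Later protocols attain it with $\tilde O(\sqrt n)$ server memory~\cite{BNST,BNS,WW}. The analysis of LDPLCM~\cite{ZLY} compares its variance with that of Apple's count-mean sketch~\cite{Apple}, and does not address other protocols. Estimation outside a known set also arises in the discovery of out-of-vocabulary words~\cite{Gboard}.

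Sketches with a heavy-hitter predictor were introduced by Hsu et al.~\cite{HIKV} and analyzed further in~\cite{AIV,ACNSV}. Schmierer and Bercea~\cite{SB} show that, for frequency-weighted error on Zipfian data, a logarithmic factor of extra space can replace the predictor. In all these works the algorithm sees each item, so the location of the predictor does not matter.

Interaction can reduce the number of clients needed under LDP exponentially~\cite{KLNRS,JMR}. In our problems a non-interactive protocol with enough memory already uses the optimal order of clients. Space lower bounds for private algorithms were proved by Dinur et al.~\cite{DSWZ} under cryptographic assumptions, and unconditionally by Epasto, Lyu and Manurangsi~\cite{ELM}. Both concern a trusted curator. We know of no earlier bound that relates LDP server memory to broadcast length.

The closest lower bounds are Shamir's for the hide-and-seek problem~\cite{Shamir} and its extension by Dagan and Shamir~\cite{DS}; see~\cite{GHPS,PGVSV} for recent memory--sample tradeoffs. There the law of the observations is part of the problem. Here the protocol designs it. Moreover, our hard instance is easy if the null distribution is known, since the server can subtract it from a small sketch.

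We borrow several tools. Simulating a randomizer by rejection sampling comes from~\cite{KLNRS,BS}. Our masks use the matrix exponential potential of Ahlswede and Winter~\cite{AW} and are related to matrix approximation by uniform sampling~\cite{CLMMPS}. We use the Gaussian form of the level-one inequality~\cite{Tal} to bound Fisher information, as in~\cite{BHO}. Moving the inputs of two parties together is an idea from the $\ell_\infty$ lower bound of Bar-Yossef et al.~\cite{BJKS}, and our chain rule is in the spirit of Jayram's Hellinger inequality~\cite{Jayram}.

\section{Preliminaries}

Throughout, $0<\alpha,\eps\le1$, and $C$ denotes a large absolute constant that may change between occurrences. The domain $\X$ is finite and $2\le h\le|\X|$. Tildes and ``polylog'' refer to powers of $\log(|\X|/(\alpha\eps))$.

\subsection{Local Differential Privacy}

\begin{definition}
A randomizer $Q$ is $\eps$-LDP if $Q(Y\mid x)\le e^\eps Q(Y\mid x')$ for all items $x,x'$ and all measurable sets $Y$ of reports.
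\end{definition}

\begin{definition}
In an \emph{$(S,D)$-protocol}, $n$ clients hold independent items with law $p$ and report one after another, once each.
\begin{itemize}
\item Between reports the server keeps a state of $S\ge1$ bits. Its computation is unrestricted. It has free access to a set $H\subseteq\X$, to the time, to public coins and to a public board.
\item The clients are divided in advance into $R$ consecutive groups, called rounds. Before each round the server may append bits to the board, at most $D$ in total. Each bit is stamped with its round.
\item Client $i$ uses an $\eps$-LDP randomizer determined by $i$, the public coins and the current board. Reports may have any length.
\end{itemize}
The protocol is \emph{non-interactive} if $D=0$.
\end{definition}

Taking $R=n$ allows the server to write at any time. There are at most $(2R+1)^D$ possible boards. We include the server's coins among the public ones, so what it writes is a function of its state and its free information.

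\begin{definition}
A protocol solves $\mathrm{Est}(h,\alpha,B)$ if the following holds whenever $|H|\le h$ and $\sum_{x\notin H}p(x)^2\le B\alpha^2$. For every $x\notin H$, queried after the last report, the server outputs $\hat p(x)$ with $\Pr[|\hat p(x)-p(x)|>\alpha]\le1/10$.
\end{definition}

Duchi, Jordan and Wainwright~\cite[Theorem 1]{DJW} proved that an $\eps$-LDP randomizer satisfies $\mathrm{KL}(Qp\,\|\,Qp')\le4(e^\eps-1)^2\TV(p,p')^2$. Let $p$ be a point mass on a predicted item, and let $p'$ move mass $3\alpha$ to an unpredicted one. By the chain rule, for $B\ge9$ and $\alpha\le1/3$ every protocol has
\begin{equation}\label{eq:two}
n\alpha^2\eps^2\ge1/C .
\end{equation}

\subsection{Sketches}

Our protocols use a private row of a Count Sketch~\cite{CCF}, as in~\cite{BNST}, with the dummy values of~\cite{ZLY}. Put $c_\eps=(e^\eps+1)/(e^\eps-1)\le3/\eps$. To \emph{report} a number $y\in[-1,1]$, a client sends a random sign with mean $y/c_\eps$. This is $\eps$-LDP.

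A row has a width $\kappa$, a set $\mathcal K\subseteq\X$ known to the clients, and $n'$ clients. The public coins give uniformly random maps $\eta:\X\to[\kappa]$ and $s:\X\to\{\pm1\}$, and independent uniform vectors $\sigma_i\in\{\pm1\}^\kappa$.

\emph{Update.} Client $i$, holding $x$, reports $\one[x\in\mathcal K]\,s(x)\sigma_i(\eta(x))$. The server multiplies $\sigma_i$ by the received sign and adds it to a vector of $\kappa$ counters.

\emph{Estimate.} $\hat p(x)$ is $c_\eps s(x)/n'$ times counter $\eta(x)$.

\begin{lemma}\label{lem:row}
If $\sum_{y\notin H}p(y)^2\le B\alpha^2$ and $x\in\mathcal K\setminus H$, then
\[
\Pr[|\hat p(x)-p(x)|>\alpha/3]\le\frac{|\mathcal K\cap H|+9B}{\kappa}+\frac{81}{n'\alpha^2\eps^2}.
\]
\end{lemma}

\begin{proof}
Given $\eta$ and $s$, the estimate has variance at most $c_\eps^2/n'$ and mean $\sum s(x)s(y)p(y)$, summed over $y\in\mathcal K$ with $\eta(y)=\eta(x)$. An item of $H$ appears in this sum with probability at most $|\mathcal K\cap H|/\kappa$. The terms with $y\notin H\cup\{x\}$ have a sum of second moment at most $B\alpha^2/\kappa$. Chebyshev's inequality finishes the proof.
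\end{proof}

Without privacy the server can take $\mathcal K=\X\setminus H$ and encode the items itself. It then solves $\mathrm{Est}(h,\alpha,B)$ with $n=O(\alpha^{-2})$, $S=O(B\log(2/\alpha))$ and $D=0$, for every $h$.

\section{Lower Bounds for LDP Learned Sketches}

\subsection{The framework of the proof}

Fix
\[
\Lambda=30\ln\frac2{\alpha\eps},\qquad\delta=\frac1\Lambda,\qquad\omega=\frac1{4\Lambda^3}.
\]
The hard instance has parameters $k$ and $\rho\ge1$. In this section we assume
\begin{equation}\label{eq:standing}
1\le k<h\le1/\alpha,\qquad n\le(\alpha\eps)^{-3},\qquad20\alpha k\rho\sqrt\Lambda\le1 .
\end{equation}
The proofs of the theorems verify these conditions. They imply $\Lambda\ge20$ and $e^\Lambda\ge(100nk\Lambda)^2$.

We use the items $0,1,\dots,k$. Let $H$ be a uniformly random subset of $[k]$, and give the server the predictor $H\cup\{0\}$. For $q\in\R^k$ put
\[
p_q(x)=\frac{\one[x\in H]}{2k}+3\alpha q_x\quad(x\in[k]),\qquad p_q(0)=1-\sum_{x\in[k]}p_q(x).
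\]
Regard $\R^H$ as a subspace of $\R^k$. Draw $\theta\sim N(0,\rho^2I)$ in $\R^H$ once, and write $\gamma$ for its density. The \emph{null} is $q=\theta$. For $j\in[k]\setminus H$, \emph{alternative $j$} is $q=\theta+e_j$.

The proof has three tasks. The first replaces the reports by Gaussian measurements of $q$. The second finds \emph{masks} $c_j\in\R^H$ for which the measurements of the \emph{residuals} $v_j=e_j-c_j$ are spread over many directions. The third shows that a small memory cannot follow all these directions.

\begin{example}
Suppose that the clients of some period share a hash function, and that the bucket of $j$ contains $r\ge1$ items of $H$. Adding $1/r$ to each of their coordinates has the same effect as adding $e_j$. This mask is perfect for that period, but it fails when the hash function changes.
\end{example}

A \emph{family} $\bd=(d_j)_j$ is a list of at most $k$ vectors, viewed as the columns of a matrix. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm, so $\sum_j\langle d_j,z\rangle^2\le\|\bd\|^2|z|^2$. The letter $Z$ denotes a fresh standard Gaussian vector.

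\subsection{Client-side analysis}

In a \emph{Gaussian protocol}, each report is replaced by an observation $Aq+Z$. The matrix $A$ depends only on the index of the client, the public coins and the board. State updates may be randomized. Such a protocol is defined for every $q\in\R^k$. For fixed $H$ and public coins, let $P_0$ and $P_j$ be the laws of the final state and board under the null and under alternative $j$.

Lemma~\ref{lem:gauss} completes the first task.

\begin{lemma}\label{lem:gauss}
Suppose that a protocol solves $\mathrm{Est}(h,\alpha,B)$ with $B\ge9$. Then there is a Gaussian protocol with the same $n,S,D,R$ such that
\begin{equation}\label{eq:goal}
\E\sum_{j\in[k]\setminus H}\TV(P_0,P_j)\ge\frac{3k}8,
\end{equation}
where the expectation is over $H$ and the public coins. Each client's matrix has at most $5\Lambda$ rows, and its columns have squared norm at most $\nu=C\alpha^2\eps^2\Lambda^2$.
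\end{lemma}

\begin{proof}
Consider a client and a board, with randomizer $Q$. Let $r_y(x)\in[e^{-\eps},e^\eps]$ be the density of $Q(\cdot\mid x)$ with respect to $Q(\cdot\mid0)$ at $y$. Under a distribution $p$, the report has density $\langle r_y,p\rangle\in[1/3,3]$.

Add to the public coins $\lceil4\Lambda\rceil$ independent samples $y$ from $Q(\cdot\mid0)$, separately for every client and board. Accept each with probability $\langle r_y,p\rangle/4$. The first accepted sample has the law of the report, and none is accepted with probability at most $e^{-\Lambda}$.

Now give the server only $Y=\langle r_y,p\rangle+\sigma Z$, with $\sigma^2=1/(18\Lambda)$, and let it accept with probability $Y/4$ clipped to $[0,1]$. This changes each acceptance probability by at most $\E[|\sigma Z|\one\{|\sigma Z|>1/3\}]\le e^{-\Lambda}$. The server passes the first accepted sample to the original update rule, or the first sample if none is accepted. The whole simulation has total variation error at most $6n\Lambda e^{-\Lambda}\le1/100$.

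We have $\langle r_y,p_q\rangle=1+\sum_{x\in[k]}(r_y(x)-1)p_q(x)$. So, up to a shift known to the server, $Y/\sigma$ equals $\langle a,q\rangle+Z$ with $a_x=3\alpha(r_y(x)-1)/\sigma$. The bound $|a_x|\le6\alpha\eps/\sigma$ gives the column norms.

By~\eqref{eq:standing}, all $x\in H$ satisfy $3\alpha|\theta_x|\le1/(4k)$, except with probability $2ke^{-\Lambda}\le1/100$. In that case $p_\theta$ and $p_{\theta+e_j}$ are distributions that satisfy the promise. The test $\hat p(j)>3\alpha/2$ therefore errs with probability at most $0.12$ under either hypothesis. Hence $\TV(P_0,P_j)$ averages at least $3/4$ over the coins, for every $H$ and $j\notin H$. Finally, $\E|[k]\setminus H|=k/2$.
\end{proof}

Lemma~\ref{lem:mask} constructs masks for many measurement matrices at once, after discarding a few items.

\begin{lemma}\label{lem:mask}
Let $U_1,U_2,\dots$ be fixed matrices with $k$ columns each and $N\le e^\Lambda/(k+1)$ rows in total. Suppose that the columns of $U_i$ have squared norm at most $s_i$, where $s_i>0$. There is a set $G=G(H)\subseteq[k]\setminus H$ with the following properties.
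\begin{enumerate}
\item[(a)] The number $\xi=k-|H|-|G|$ of discarded items satisfies $\E e^{\xi/4}\le e$.
\item[(b)] For each $i$ there is a family $\bc=(c_j)_{j\in G}$ in $\R^H$ such that, with $v_j=e_j-c_j$,
\[
\|\bc\|^2\le8,\qquad\|U_i\bv\|^2\le8\Lambda s_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_{i,x}$ be column $x$ of $U_i$. Let $X_x$ be block diagonal with blocks $u_{i,x}u_{i,x}^\top/s_i$, so that $0\preceq X_x\preceq I$. We first find $G$ with
\begin{equation}\label{eq:spectral}
\sum_{x\in G}X_x\preceq8\Big(\sum_{x\in H}X_x+\Lambda I\Big).
\end{equation}
Start with $Y=0$ and process $x=1,\dots,k$. At step $x$ put $z=\Tr(e^YX_x)/N$.
\begin{itemize}
\item If $x\in H$, subtract $X_x$ from $Y$.
\item If $x\notin H$ and $z\le1$, put $x$ in $G$ and add $X_x/8$ to $Y$.
\item Otherwise discard $x$.
\end{itemize}
We use the Golden--Thompson inequality $\Tr e^{Y+Y'}\le\Tr(e^Ye^{Y'})$, together with $e^{-X_x}\preceq I-X_x/2$ and $e^{X_x/8}\preceq I+X_x/4$. In the first case $\Tr(e^Y)/N$ falls by at least $z/2$. In the second it rises by at most $z/4\le1/4$. So $\Tr e^Y\le N(k+1)\le e^\Lambda$ at the end. Thus $Y\preceq\Lambda I$, which is~\eqref{eq:spectral}.

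Let $\Psi$ be $\Tr(e^Y)/N$ plus a quarter of the number of items discarded so far, and let $\bar z=\min(z,1)$. The increment of $\Psi$ is at most $-\bar z/2$ if $x\in H$, and at most $\bar z/4$ otherwise. The two cases are equally likely given the past. Also $e^{-\bar z/2}+e^{\bar z/4}\le2$, by convexity and the values at $0$ and $1$. So $e^\Psi$ is a supermartingale starting at $e$, which proves (a).

For (b), fix $i$ and drop it from the notation. Let $U_H$ consist of the columns in $H$, and put
\[
M=U_HU_H^\top+\Lambda sI,\qquad c_j=U_H^\top M^{-1}u_j .
\]
Then $Uv_j=\Lambda sM^{-1}u_j$. By~\eqref{eq:spectral}, $\sum_{j\in G}u_ju_j^\top\preceq8M$. Therefore $\bc\bc^\top\preceq8U_H^\top M^{-1}U_H\preceq8I$ and $(U\bv)(U\bv)^\top\preceq8\Lambda^2s^2M^{-1}\preceq8\Lambda sI$.
\end{proof}

We will apply the lemma once for each possible board. For $M$ applications with the same $H$, part (a) and Jensen's inequality show that the largest number $\xi^*$ of discarded items satisfies
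\begin{equation}\label{eq:discard}
\E\xi^*\le4(1+\ln M).
\end{equation}

\subsection{Server-side analysis}

Call a function $\pi$ \emph{$W$-smooth} if $\pi(u)=\E f(Wu+Z)$ for a measurable $f$ with values in $[0,1]$. Such a function is infinitely differentiable. It is either positive everywhere or identically zero, and we omit zero functions from sums. For nonnegative vectors let $\Hel(P,Q)=|\sqrt P-\sqrt Q|$, with entrywise roots. For probability vectors $\TV\le\Hel$.

Lemma~\ref{lem:shift} limits the number of directions to which a smooth function can be sensitive.

\begin{lemma}\label{lem:shift}
Every $W$-smooth $\pi$ and every family $\bd$ satisfy, pointwise,
\begin{equation}\label{eq:level}
\sum_j(\partial_{d_j}\pi)^2\le2\|W\bd\|^2\pi^2\ln(1/\pi).
\end{equation}
Now let $u\sim N(0,\Sigma)$, suppose that $\|\Sigma^{-1/2}\bd\|^2\le\omega$, and let $\mathcal E_j$ be the event $|\langle d_j,\Sigma^{-1}u\rangle|\le\delta$. Let $\Pi$ be a vector of $M$ $W$-smooth functions whose sum $|\Pi|_1$ is at most $1$, and put $\mu=\E|\Pi(u)|_1$. Then:
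\begin{enumerate}
\item[(a)] $\E[\one_{\mathcal E_j}F(u+sd_j)]\le e^{2\delta}\E F(u)$ for all $F\ge0$ and $s\in[0,1]$;
\item[(b)] $\sum_j\E[\one_{\mathcal E_j^c}|\Pi(u)|_1]\le\mu\ln(2/\mu)$;
\item[(c)] $\sum_j\E[\one_{\mathcal E_j}\Hel^2(\Pi(u),\Pi(u+d_j))]\le\|W\bd\|^2\mu\ln(M/\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=\E[f(Wu+Z)Z]/\pi(u)$, so that $\partial_d\pi=\pi\langle Wd,z\rangle$. Jensen's inequality gives
\[
e^{|z|^2}\le\E[f(Wu+Z)e^{\langle z,Z\rangle}]/\pi\le e^{|z|^2/2}/\pi .
\]
Hence $|z|^2\le2\ln(1/\pi)$, and~\eqref{eq:level} follows.

(a) On $\mathcal E_j$, the Gaussian density at $u$ is at most $e^{\delta+\omega/2}\le e^{2\delta}$ times the density at $u+sd_j$.

(b) Let $X$ count the events $\mathcal E_j$ that fail. A signed sum of $t$ of the variables $\langle d_j,\Sigma^{-1}u\rangle$ has variance at most $\omega t$. A union bound gives
\[
\Pr[X\ge t]\le(2k)^te^{-t\delta^2/(2\omega)}\le e^{-\Lambda t},
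\]
so $\E e^X\le2$. Jensen's inequality under the weight $|\Pi|_1/\mu$ gives $\E[X|\Pi|_1]/\mu\le\ln(2/\mu)$.

(c) The squared distance is at most $\int_0^1\sum_\pi(\partial_{d_j}\sqrt\pi)^2(u+sd_j)\,ds$, where $\pi$ runs over the entries of $\Pi$. Apply (a), sum over $j$ and use~\eqref{eq:level}. The result is at most $\frac12e^{2\delta}\|W\bd\|^2\,\E\sum_\pi\pi\ln(1/\pi)$. By concavity the expectation is at most $\mu\ln(M/\mu)$.
\end{proof}

Lemma~\ref{lem:record} shows that the posterior of $\theta$, given a short record of the execution, is nearly invariant under most shifts.

\begin{lemma}\label{lem:record}
For $w$ in a finite set $\W$, let $a_w$ be $A_w$-smooth on $\R^k$, with $\sum_wa_w\equiv1$. Put $\psi_w=\gamma a_w$ on $\R^H$. Let $\bd_w$ be families in $\R^H$ with $\|\bd_w\|\le6$ and $\|A_w\bd_w\|^2\le T$. Then
\[
\sum_w\sum_j\int|\partial_{d_{w,j}}\psi_w|\le\frac{6k}\rho+\sqrt{2kT\ln|\W|}.
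\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and~\eqref{eq:level},
\[
\sum_j|\partial_{d_{w,j}}\psi_w|\le\sqrt k\,\gamma a_w\Big(6|\theta|/\rho^2+\sqrt{2T\ln(1/a_w)}\Big).
\]
Sum over $w$, using $\sum_wa_w\sqrt{\ln(1/a_w)}\le\sqrt{\ln|\W|}$. Then integrate, using $\E|\theta|\le\rho\sqrt k$.
\end{proof}

\subsubsection{Any number of rounds}

Theorem~\ref{thm:any} uses these lemmas to bound the sum of the sketch size and the model size.

\begin{theorem}\label{thm:any}
Let $\eps\le1$, $B\ge9$ and $h\le1/\alpha$. Every $(S,D)$-protocol for $\mathrm{Est}(h,\alpha,B)$, with any number of rounds, satisfies
\[
S+D\ge\frac{h}{C\Lambda^{32}(1+n\alpha^2\eps^2)^5}.
\]
\end{theorem}

\begin{proof}
We may assume that $n\le(\alpha\eps)^{-3}$ and that $\alpha\eps$ is below a small constant, since otherwise $S\ge1$ gives the bound. Put $\tau=\omega/(64\Lambda)$, so that $\nu\le\tau$. Cut the clients into $T\le C\Lambda^6(1+n\alpha^2\eps^2)$ consecutive nonempty blocks of at most $\tau/\nu$ clients. Let
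\[
\rho=200T,\qquad k=\lfloor h/(20\rho\sqrt\Lambda)\rfloor .
\]
It suffices to prove $k\le CT^4\Lambda(S+D)$, because then $h\le CT^5\Lambda^2(S+D)$. So assume $k\ge1$. Then~\eqref{eq:standing} holds, and we pass to the Gaussian protocol.

\emph{Masks.} Fix the public coins. A final board determines the matrix $A_t$ of each block $t$ and the stack $A$ of all blocks. For each board, apply Lemma~\ref{lem:mask} to the $T$ matrices obtained by stacking $A_t$ on $A/\sqrt T$, with $s_t=2\tau$. We get a set $G$ and masks $\bc_t$ with
\[
\|\bc_t\|^2\le8,\qquad\|A_t\bv_t\|^2\le\omega/4,\qquad\|A\bv_t\|^2\le\omega T/4 .
\]
The differences $\bd_t=\bc_t-\bc_1$ satisfy $\|\bd_t\|\le6$ and $\|A\bd_t\|^2\le T$. By~\eqref{eq:discard}, $\E\xi^*\le4(1+\Lambda D)$.

\emph{Records.} Fix $H$ as well. A record $w$ consists of the final board and the states at the ends of the blocks. The set $\W$ of records has $\ln|\W|\le\Lambda D+ST$. The probability of $w$ under $q$ factors as $a_w(q)=\prod_ta_t(q)$. Here $a_t$ is the probability that block $t$, started as $w$ prescribes, writes and ends as $w$ prescribes. It is $A_t$-smooth, and $a_w$ is $A$-smooth.

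Fix $w$ and $j\in G$, and write $P_0(w)$ and $P_j(w)$ for the probabilities of $w$. A change of variables gives
\[
P_j(w)=\int\psi_w(\theta)\,\frac{\gamma(\theta-c_{1,j})}{\gamma(\theta)}\prod_t\frac{a_t(\theta+d_{t,j})}{a_t(\theta)}\cdot\frac{a_t(\theta+d_{t,j}+v_{t,j})}{a_t(\theta+d_{t,j})}\,d\theta .
\]
For nonnegative numbers, $1-\prod z_i\le\sum(1-z_i)_+$. For the three kinds of factor above, $(1-z)_+$ is at most, respectively,
\[
\frac{|\langle\theta,c_{1,j}\rangle|+4}{\rho^2},\qquad
\min\Big\{1,\int_0^1|\partial_{d_{t,j}}\ln a_t|(\theta+sd_{t,j})\,ds\Big\},\qquad
F_{t,j}(\theta+d_{t,j}),
\]
where $F_{t,j}(\theta)=(1-a_t(\theta+v_{t,j})/a_t(\theta))_+\le1$.

For $F\ge0$ and any random $s\in[0,1]$,
\[
\int\psi_w(\theta)\min\{1,\E_sF(\theta+sd)\}\,d\theta\le\int|\partial_d\psi_w|+\int\psi_wF .
\]
This holds because $\psi_w(\theta)\le\psi_w(\theta+sd)+\int_0^1|\partial_d\psi_w|(\theta+s'd)\,ds'$ for every $s\in[0,1]$. Applying it with $s$ uniform and with $s=1$, we obtain
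\begin{align}
P_0(w)-P_j(w)\le{}&\int\psi_w\frac{|\langle\theta,c_{1,j}\rangle|+4}{\rho^2}+2\sum_t\int|\partial_{d_{t,j}}\psi_w|\nonumber\\
&+\sum_t\int\psi_w\big(|\partial_{d_{t,j}}\ln a_t|+F_{t,j}\big).\label{eq:deficit}
\end{align}

\emph{One block.} Fix $\theta$ and put $\mu=a_t(\theta)$. Write the noise of block $t$ as $u+\frac{\sqrt3}2Z$ with $u\sim N(0,I/4)$. Let $\Pi(u)$ be the conditional probability, given $u$, of the event that defines $a_t(\theta)$. It is $\frac2{\sqrt3}I$-smooth, and $a_t(\theta+v_{t,j})=\E\Pi(u+A_tv_{t,j})$.

Apply Lemma~\ref{lem:shift} with the family $A_t\bv_t$ and $M=1$. Use (b) outside $\mathcal E_j$. On $\mathcal E_j$, use $x-y\le2\sqrt x\,|\sqrt x-\sqrt y|$, Cauchy--Schwarz and (c). This gives
\[
\sum_jF_{t,j}(\theta)\le\ln(2/\mu)+2\sqrt{k\ln(1/\mu)} .
\]
The sum is also at most $k$, so it is at most $3\sqrt{k\ln(2/\mu)}$. With~\eqref{eq:level} and $a_t\ge a_w$, we get
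\[
\sum_j\big(|\partial_{d_{t,j}}\ln a_t|+F_{t,j}\big)\le5\sqrt{kT\ln(2/a_w)} .
\]

\emph{Summation.} We have $\TV(P_0,P_j)\le\sum_w(P_0(w)-P_j(w))_+$. Pairs $(w,j)$ with $j$ discarded contribute at most $\xi^*$ in total. For the other pairs use~\eqref{eq:deficit}. Its first term sums to at most $7k/\rho$, and Lemma~\ref{lem:record} bounds the second. Hence
\[
\sum_{j\in[k]\setminus H}\TV(P_0,P_j)\le\xi^*+\frac{19Tk}\rho+8T\sqrt{kT\ln(2|\W|)} .
\]
The middle term is below $k/10$. Taking expectations and using~\eqref{eq:goal} gives $k\le CT^3(\Lambda D+ST)$, as required.
\end{proof}

\subsubsection{The tight bound for few rounds}

The proof above adds the errors of the blocks in total variation, and loses powers of $T$. To obtain the right dependence on $n$ we add squared distances along a binary tree. Even a constant loss per level would cost a power of $T$, so we use the skewed divergence
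\[
J(P,Q)=1-\sum_mP(m)^{1-\beta}Q(m)^\beta,\qquad\beta=\delta^2,
\]
between probability vectors. It is an $f$-divergence, so it is jointly convex and does not increase under processing. It takes values in $[0,1]$. For a vector $a$ and a Markov kernel $K$, let $a\otimes K$ be the vector with entries $a(m)K_m(m')$.

Lemma~\ref{lem:div} shows that $J$ loses only a factor $1+\delta$ in the two operations that we need.

\begin{lemma}\label{lem:div}
Let $P,Q$ be probability vectors, $a,\tilde a$ nonnegative vectors, and $K,\tilde K,K'$ Markov kernels. Then:
\begin{enumerate}
\item[(a)] $\Hel^2(P,Q)\le\Lambda^2J(P,Q)$;
\item[(b)] $J(P\otimes K,Q\otimes K')\le(1+\delta)\big(J(P,Q)+\sum_mP(m)J(K_m,K'_m)\big)$;
\item[(c)] $\sum_ma(m)J(K_m,K'_m)\le(1+\delta)\sum_m\tilde a(m)J(\tilde K_m,K'_m)+18\Lambda^3\Hel^2(a\otimes K,\tilde a\otimes\tilde K)$.
\end{enumerate}
In particular, (c) with one row and $\tilde K=K'$ gives $J\le18\Lambda^3\Hel^2$.
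\end{lemma}

\begin{proof}
(a) Write $J=\sum\varphi(\sqrt P,\sqrt Q)$, where $\varphi(x,y)=(1-\beta)x^2+\beta y^2-x^{2-2\beta}y^{2\beta}$. The weighted AM--GM inequality gives $x^{2-2\beta}y^{2\beta}\le(1-2\beta)x^2+2\beta xy$. This says that $\varphi\ge\beta(x-y)^2$.

(b) Let $t=2/\delta$. Since $\delta\le1/20$, we have $(1+\delta)t^\beta\le1+2\delta\le2$. By AM--GM,
\[
(1+\delta)x^{2-2\beta}y^{2\beta}\le(1+\delta)t^\beta\big((1-\beta)x^2+\beta y^2/t\big)\le(1+2\delta)(1-\beta)x^2+\delta\beta y^2 .
\]
It follows that $x^{2-2\beta}y^{2\beta}\le(1+\delta)x^2+\delta\varphi(x,y)$. Insert this bound, and $J\le1$, into the identity
\[
J(P\otimes K,Q\otimes K')=J(P,Q)+\sum_mP(m)^{1-\beta}Q(m)^\beta J(K_m,K'_m).
\]

(c) The number $x^{1-2\beta}y^{2\beta}$ lies between $x$ and $y$, so $|\partial_x\varphi|\le2|x-y|$. With $\varphi\ge\beta(x-y)^2$, this shows that $\sqrt\varphi$ is $\Lambda$-Lipschitz in $x$.

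Put $g(a,K)=(\sum_ma(m)J(K_m,K'_m))^{1/2}$ and $z=\Hel(a\otimes K,\tilde a\otimes\tilde K)$. Taking marginals gives $\Hel(a,\tilde a)\le z$, and hence $\Hel(a\otimes K,a\otimes\tilde K)\le2z$. By Minkowski's inequality,
\[
g(a,K)\le g(a,\tilde K)+2\Lambda z\le g(\tilde a,\tilde K)+z+2\Lambda z,
\]
where the second step uses $J\le1$. Square this, using $(x+y)^2\le(1+\delta)x^2+(1+\Lambda)y^2$.
\end{proof}

Consider one round, cut into $T=2^L$ blocks with $1\le L\le\Lambda$. For a dyadic interval $\mathcal I$ of blocks, let $A_{\mathcal I}$ be the stack of their matrices. A \emph{program} reads the observations block by block and keeps $S$ bits between blocks. Its kernel $K(m,q)$ is the law of its final state, given the initial state $m$ and the parameter $q$.

Lemma~\ref{lem:tree} is the main step. Its bound is linear in $T$.

\begin{lemma}\label{lem:tree}
Let $\rho^2\ge32/\omega$. Suppose that each dyadic interval $\mathcal I$ has masks $\bc_{\mathcal I}$ in $\R^H$, all indexed by one set $G$, with
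\[
\|\bc_{\mathcal I}\|^2\le8,\qquad\|A_{\mathcal I}\bv_{\mathcal I}\|^2\le\omega|\mathcal I|/4 .
\]
Then every program, every state $m$ and every $f:\R^H\to[0,1]$ with $\mu=\E f(\theta)>0$ satisfy
\[
\sum_{j\in G}\E\Big[f(\theta)\,J\big(K(m,\theta),K(m,\theta+v_{[T],j})\big)\Big]\le C\Lambda^4T\mu\big(S+\ln(1/\mu)\big).
\]
\end{lemma}

\begin{proof}
Put $\Phi=\mu(2S+\ln(1/\mu))$. Give an interval $\mathcal I$ at depth $i$ the noise variance $s_{\mathcal I}=1-i/(2L)$. Let $V(\mathcal I)$ be the supremum of
\begin{equation}\label{eq:V}
\sum_{j\in G}\E\sum_ma(m\mid x)\,J\big(K(m,x),K(m,x+v_{\mathcal I,j})\big)
\end{equation}
over the following choices:
\begin{itemize}
\item $K$ is the kernel of a program on $\mathcal I$ with observations $A_{\mathcal I}q+\sqrt{s_{\mathcal I}}Z$;
\item $x$ is a centered Gaussian vector in $\R^H$ with covariance $\Sigma\succeq\rho^2I$;
\item the entry weight $a(\cdot\mid x)$ is a subprobability vector with $\E\sum_ma(m\mid x)=\mu$.
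\end{itemize}
It suffices to show that $V([T])\le C\Lambda^4T\Phi$.

\emph{Leaves.} Fix $m$ and $x$. The noise has variance $1/2$, so write it as $u+Z/2$ with $u\sim N(0,I/4)$. Let $\Pi(u)$ be the law of the final state given $u$. Its entries are $2I$-smooth. By convexity, the divergence in~\eqref{eq:V} is at most $\E J(\Pi(u),\Pi(u+A_{\mathcal I}v_{\mathcal I,j}))$. Apply Lemma~\ref{lem:shift}(b,c) with total mass $1$, and $J\le\min\{1,18\Lambda^3\Hel^2\}$. The sum over $j$ is at most $\ln2+18\Lambda^3\omega S\ln2\le4S$. Thus $V(\mathcal I)\le2\Phi$.

\emph{Splitting.} Let $\mathcal I$ be an internal node, and fix $K$, $x$ and $a$. By Lemma~\ref{lem:div}(b), \eqref{eq:V} is at most $1+\delta$ times the sum of two terms $U(\mathcal I')$, one for each child $\mathcal I'$. Each has the form~\eqref{eq:V}, with a program on $\mathcal I'$ but with the variance $s_{\mathcal I}$ and the residuals $\bv_{\mathcal I}$ of the parent. The entry weight of the second child is $a(\cdot\mid x)$ pushed through the kernel of the first child at $q=x$, so its mean mass is again $\mu$. Fix one child, and now let $K$ and $a$ denote its kernel and entry weight.

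\emph{Turning noise into drift.} Let $\hat A$ consist of the columns of $A_{\mathcal I'}$ in $H$, and put
\[
\Gamma=\frac1{4L}(\hat A^\top\hat A+I)^{-1}.
\]
Then $2\hat A\Gamma\hat A^\top\preceq I/(2L)$. Take $\zeta,\zeta'\sim N(0,\Gamma)$ and $o\sim N(0,I/(2L)-2\hat A\Gamma\hat A^\top)$, independent of each other and of $x$. The observations on $\mathcal I'$ have the same law as
\[
A_{\mathcal I'}(q+\zeta+\zeta')+o+\sqrt{s_{\mathcal I'}}Z .
\]
For fixed $o$, adding $o$ to the observations before processing them defines another program. Let $K^o$ be its kernel at variance $s_{\mathcal I'}$, and put $\bar K(m,q)=\E K^o(m,q+\zeta')$. Then $K(m,q)=\E\bar K(m,q+\zeta)$.

Set $u=x+\zeta$, $y=u+\zeta'$ and $\bar a(m\mid u)=\E[a(m\mid x)\mid u]$. Set $\bd=\bc_{\mathcal I'}-\bc_{\mathcal I}$, so that $\bv_{\mathcal I}=\bd+\bv_{\mathcal I'}$. By convexity,
\begin{equation}\label{eq:U}
U(\mathcal I')\le\sum_j\E\sum_m\bar a(m\mid u)\,J\big(\bar K(m,u),\bar K(m,u+d_j+v_{\mathcal I',j})\big).
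\end{equation}

\emph{The two boundary states.} Let $\Pi(u)=\bar a(\cdot\mid u)\otimes\bar K(\cdot,u)$. This vector has $2^{2S}$ entries and mean mass $\mu$. Given $u$, the vectors $x$ and $y$ are independent, with laws $N(\Gamma'\Gamma^{-1}u,\Gamma')$ and $N(u,\Gamma)$, where $\Gamma'=(\Sigma^{-1}+\Gamma^{-1})^{-1}\preceq\Gamma$. Each entry of $\Pi(u)$ is the conditional mean of a $[0,1]$-valued function of $(x,y)$. It is therefore $W$-smooth, with
\[
W^\top W=\Gamma^{-1}\Gamma'\Gamma^{-1}+\Gamma^{-1}\preceq2\Gamma^{-1}.
\]
The hypotheses give $\|\bd\|^2\le32$ and $\|A_{\mathcal I'}\bd\|^2\le\omega|\mathcal I|$. Hence
\begin{equation}\label{eq:W}
\|W\bd\|^2\le8L(\omega|\mathcal I|+32).
\end{equation}
The covariance of $u$ is at least $\rho^2I$ and $32/\rho^2\le\omega$, so Lemma~\ref{lem:shift} applies to $u$, $\bd$ and $\Pi$.

\emph{Changing the mask.} Define
\[
F_j(u)=\sum_m\bar a(m\mid u)\,J\big(\bar K(m,u),\bar K(m,u+v_{\mathcal I',j})\big).
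\]
By convexity,
\[
\sum_j\E F_j(u)\le\E_o\sum_j\E_y\sum_m\E[a(m\mid x)\mid y]\,J\big(K^o(m,y),K^o(m,y+v_{\mathcal I',j})\big)\le V(\mathcal I').
\]
Outside $\mathcal E_j$, the sum over $m$ in~\eqref{eq:U} is at most $|\Pi(u)|_1$. On $\mathcal E_j$, Lemma~\ref{lem:div}(c) bounds it by
\[
(1+\delta)F_j(u+d_j)+18\Lambda^3\Hel^2(\Pi(u),\Pi(u+d_j)).
\]
The three parts of Lemma~\ref{lem:shift}, together with~\eqref{eq:W}, now give
\[
U(\mathcal I')\le\Phi+e^{3\delta}V(\mathcal I')+144\Lambda^3L(\omega|\mathcal I|+32)\Phi .
\]

\emph{Recursion.} We have shown that
\[
V(\mathcal I)\le e^{4\delta}\sum_{\text{children }\mathcal I'}V(\mathcal I')+C(\Lambda|\mathcal I|+\Lambda^4)\Phi .
\]
The tree has $T$ leaves and fewer than $T$ internal nodes, whose lengths sum to $LT$. Since $e^{4\delta L}\le e^4$, we obtain $V([T])\le C\Lambda^4T\Phi$.
\end{proof}

Theorem~\ref{thm:tight} applies Lemma~\ref{lem:tree} within each round and Lemma~\ref{lem:record} between rounds.

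\begin{theorem}\label{thm:tight}
There is an absolute constant $C_1$ with the following property. Let $\eps\le1$, $B\ge9$, $h\le1/(C_1\alpha R\Lambda^2)$ and $D\le h/(C_1R^2)$. Then every $R$-round $(S,D)$-protocol for $\mathrm{Est}(h,\alpha,B)$ satisfies
\[
n\ge\frac1{C\alpha^2\eps^2}\Big(1+\frac h{R^4\Lambda^{12}S}\Big).
\]
\end{theorem}

\begin{proof}
The claim is immediate if $n>(\alpha\eps)^{-3}$, and it follows from~\eqref{eq:two} if $h\le C_1R^2$. Otherwise put
\[
k=h-1,\qquad\rho=120R\Lambda^{3/2},\qquad\tau=\frac\omega{32R\Lambda}.
\]
For large $C_1$, condition~\eqref{eq:standing} holds. So does $\nu\le\tau$, because $\alpha R\Lambda^2\le1/C_1$ and $\alpha\eps\Lambda^4$ is bounded. Also $\rho^2\ge32/\omega$.

Pass to the Gaussian protocol. Cut each round into $T=2^L$ blocks of at most $\tau/\nu$ clients, allowing empty blocks, with
\[
2\le T\le4(1+n\nu/\tau)\le CR\Lambda^6(1+n\alpha^2\eps^2).
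\]
Since $T\le8n$, we have $L\le\Lambda$.

\emph{Masks.} Fix the public coins. The board during round $r$ determines the stack $A^{\le r}$ of all matrices of rounds $1,\dots,r$. For each $r$ and each such board, apply Lemma~\ref{lem:mask} to the following matrices: $A_{\mathcal I}$ for every proper dyadic interval of round $r$, with $s=\tau|\mathcal I|$, and $A^{\le r}$, with $s=\tau RT$. Call the resulting set $G^r$. Use the masks $\bc^r$ of $A^{\le r}$ at the root. Then the hypotheses of Lemma~\ref{lem:tree} hold, and $\|A^{\le r}\bv^r\|^2\le\omega T/4$.

There are at most $R(2R+1)^D$ applications. For large $C_1$, \eqref{eq:discard} gives
\[
R\,\E\xi^*\le4R^2+8R^2D\le k/20 .
\]

\emph{Records.} Fix $H$. A record of length $r$ lists the states at the ends of rounds $1,\dots,r$. It determines the board during round $r+1$, and hence the sets and masks up to that round. Its probability $a_w(q)$ is $A^{\le r}$-smooth. Put $\psi_w(\theta)=\gamma(\theta)a_w(\theta)$ and $\psi_{w,j}(\theta)=\gamma(\theta)a_w(\theta+e_j)$. Define
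\[
\Delta_r=\sum_{w\text{ of length }r}\ \sum_{j\in G^1\cap\dots\cap G^r}\int\big(\psi_w(\theta)-\psi_{w,j}(\theta-c^r_j)\big)_+\,d\theta .
\]
Let $\Delta'_r$ be the same expression with $w$ of length $r-1$. With $\bc^0=0$ we have $\Delta_0=0$.

\emph{Between rounds.} For $w$ of length $r-1$, let $\bd=\bc^r-\bc^{r-1}$ on $G^1\cap\dots\cap G^r$. Then $\|\bd\|\le6$ and $\|A^{\le r-1}\bd\|^2\le T$. The integrand of $\Delta'_r$ is at most
\[
|\psi_w(\theta)-\psi_w(\theta-d_j)|+\big(\psi_w(\theta-d_j)-\psi_{w,j}(\theta-d_j-c^{r-1}_j)\big)_+ .
\]
The first term integrates to at most $\int|\partial_{d_j}\psi_w|$. There are at most $2^{RS}$ records, so Lemma~\ref{lem:record} gives
\[
\Delta'_r\le\Delta_{r-1}+6k/\rho+\sqrt{2kTRS}.
\]

\emph{Within a round.} Let $K_w(q)$ be the law of the state after round $r$, given $w$ of length $r-1$. Appending a state $m$ to $w$ multiplies $\psi_w(\theta)$ by $K_w(\theta)(m)$, and multiplies $\psi_{w,j}(\theta-c_j^r)$ by $K_w(\theta+v_j^r)(m)$. For nonnegative numbers, $(xs-yt)_+\le x(s-t)_++(x-y)_+t$. Summing over $m$ gives
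\[
\Delta_r\le\Delta'_r+\sum_w\sum_{j\in G^r}\int\psi_w(\theta)\,\TV\big(K_w(\theta),K_w(\theta+v^r_j)\big)\,d\theta .
\]
Here $\TV\le\Lambda\sqrt J$, and the weights have total mass at most $k$. Apply Cauchy--Schwarz, and then Lemma~\ref{lem:tree} with $f=a_w$ for each $w$. The masses $\mu_w=\int\psi_w$ sum to $1$ and have entropy at most $RS$. Hence
\[
\Delta_r\le\Delta'_r+C\Lambda^3\sqrt{kTRS}.
\]

\emph{Summation.} A record of length $R$ determines the final state and board. For $j\in G^1\cap\dots\cap G^R$, its term in $\Delta_R$ is at least $(P_0(w)-P_j(w))_+$. At most $R\xi^*$ items outside $H$ are missing from this intersection. Therefore
\[
\sum_{j\in[k]\setminus H}\TV(P_0,P_j)\le R\xi^*+\Delta_R\le R\xi^*+\frac k{20}+CR\Lambda^3\sqrt{kTRS}.
\]
Taking expectations and using~\eqref{eq:goal}, we get $k\le CR^3\Lambda^6TS$. Thus $h\le CR^4\Lambda^{12}S(1+n\alpha^2\eps^2)$. Combining this with~\eqref{eq:two} proves the theorem.
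\end{proof}

\section{Matching Protocols}

\subsection{The impact of the broadcast}

The two protocols below combine standard ingredients. The first is essentially the second phase of LDPLCM, with a Bloom filter~\cite{Bloom} as the model. The second shows that Theorem~\ref{thm:tight} is tight up to polylogarithmic factors when $R$ is constant and $S\ge B\cdot\mathrm{polylog}$.

\begin{theorem}\label{thm:upper}
Let $\eps\le1$, $B\ge1$ and $\ell=\log_2(2|\X|/(\alpha\eps))$. The problem $\mathrm{Est}(h,\alpha,B)$ is solved by:
\begin{enumerate}
\item[(a)] a protocol with one initial broadcast of $D=20h$ bits, $S=O(B\ell)$ and $n=O((\alpha\eps)^{-2})$;
\item[(b)] for every $S\ge C(B+\ell)\ell^2$, a non-interactive protocol with $n=O(\ell^3(1+h/S)(\alpha\eps)^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Hash $\X$ publicly into $20h$ cells, and broadcast which cells meet $H$. Let $\mathcal K$ be the set of items in the other cells. Then $\mathcal K\cap H=\emptyset$, and each $x\notin H$ lies in $\mathcal K$ with probability at least $19/20$. Use one row of width $O(B)$ and apply Lemma~\ref{lem:row}.

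(b) Partition $\X$ publicly and at random into $g\le h$ parts. By a Chernoff bound, with probability at least $0.99$ every part contains $O(h/g+\ell)$ items of $H$. Treat the parts $\mathcal K$ one after another, with fresh clients, as follows.
\begin{enumerate}
\item Run $O(\ell)$ independent rows of width $O(h/g+\ell+B)$, each with $O((\alpha\eps)^{-2})$ clients.
\item For each $x\in\mathcal K\setminus H$, compute the median of its estimates. If the median is at least $2\alpha/3$, store it with $x$ in a list of capacity $9B$.
\item Erase the rows.
\end{enumerate}
A query returns the stored value, or $0$ if there is none.

By Lemma~\ref{lem:row} and a Chernoff bound, with probability at least $0.98$ all medians are within $\alpha/3$ of the truth. Then every stored item has frequency at least $\alpha/3$, so the list does not overflow. Every other item outside $H$ has frequency below $\alpha$. The protocol uses $O((h/g+\ell+B)\ell^2)$ bits and $O(g\ell(\alpha\eps)^{-2})$ clients. Take $g=\lceil C'h\ell^2/S\rceil$ for a suitable constant $C'\le C$.
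\end{proof}

With $g=1$ the server can keep the rows and ignore $H$. This is the ordinary private sketch, with $\tilde O(h+B)$ bits.

\subsection{The impact of a second phase}

A random set of $h$ items has no description much shorter than $h$ bits. Learned sketches are meant for data whose frequent items do have a short description, which must be learned. We show that the lower bound persists for such data, and that a second phase then removes it.

Let $k=2^b$, and identify $[k]$ with the field of $k$ elements, written in a fixed binary basis. For a polynomial $P$ of degree less than $t=8b$ over this field, consider the set of $x$ for which the first bit of $P(x)$ is $1$. Let $\mathcal H$ be the class of these sets.

The problem $\mathrm{Learn}(k)$ has domain $\{0\}\cup[k]$ and accuracy $\alpha=1/(kb^3)$. The promise is that some $H\in\mathcal H$ satisfies
\[
p(x)\ge\frac1{4k}\quad(x\in H),\qquad\sum_{x\in[k]\setminus H}p(x)^2\le9\alpha^2 .
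\]
Nobody is told $H$. For each $x\in[k]\setminus H$, queried at the end, the server must estimate $p(x)$ to within $\alpha$ with probability at least $9/10$.

\begin{theorem}\label{thm:sep}
Let $k$ be a sufficiently large power of two, $1/k\le\eps\le1$, and $n_0=(\alpha\eps)^{-2}$. Every protocol for $\mathrm{Learn}(k)$ needs $\Omega(n_0)$ clients. Moreover:
\begin{enumerate}
\item[(a)] A two-round protocol uses $O(n_0)$ clients and $S,D=O(\log^2k)$.
\item[(b)] A non-interactive protocol uses $O(n_0)$ clients and $S=O(k\log k)$. For every $S\ge C\log^3k$, a non-interactive protocol uses $\tilde O(n_0(1+k/S))$ clients.
\item[(c)] Every non-interactive protocol satisfies $nS\ge n_0k/(C\log^{12}k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is~\eqref{eq:two}, whose two distributions satisfy the promise with $H=\emptyset$.

(a) The indicator vectors of the sets in $\mathcal H$ form a binary linear space of dimension at most $8b^2$. So there is a fixed list of at most $8b^2$ items whose membership bits determine $H$.

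In the first round, treat these items one at a time. For each, let $O(k^2b/\eps^2)$ clients report whether they hold it. Its frequency is either at least $1/(4k)$ or at most $3\alpha\le1/(8k)$. By Hoeffding's inequality, all membership bits are found with probability at least $0.99$. This takes $O(n_0)$ clients and $O(b^2)$ bits. Broadcast the membership bits, and in the second round run one row of constant width with $\mathcal K=[k]\setminus H$.

(b) For the first claim, run one row of width $O(k)$ with $\mathcal K=[k]$. For the second, learn $H$ as in (a), keep its description on the server, and run the protocol of Theorem~\ref{thm:upper}(b).

(c) Follow the proof of Theorem~\ref{thm:tight} with $R=1$, $D=0$ and $h=k+1$. Here $\Lambda=\Theta(b)$, so its hypotheses hold for large $k$. Draw $H$ by choosing $P$ uniformly, and give it to the server for free. The membership bits are uniform and $t$-wise independent. On the event used in Lemma~\ref{lem:gauss}, the hard distributions satisfy the present promise. Full independence was used only to construct $G$ in Lemma~\ref{lem:mask}, so it remains to replace that step.

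In the notation of that lemma, put
\[
M=\sum_xX_x+16tI,\qquad\tilde X_x=M^{-1/2}X_xM^{-1/2},\qquad Y=\sum_x\sigma_x\tilde X_x,
\]
where $\sigma_x=-1$ for $x\in H$ and $\sigma_x=1$ otherwise. Since $\tilde X_x\preceq I/(16t)$ and $\sum_x\tilde X_x\preceq I$, we have $\|\sum_x\tilde X_x^2\|\le1/(16t)$.

For independent uniform signs, even $t$ and symmetric $N\times N$ matrices, the matrix Khintchine inequality (see~\cite{Tropp}) states that
\[
\E\Tr Y^t\le N\Big(t\,\Big\|\sum_x\tilde X_x^2\Big\|\Big)^{t/2}.
\]
The left side is the same for $t$-wise independent signs. By Markov's inequality, $\Pr[\|Y\|>1/2]\le N2^{-t}$. This is at most $1/100$ for large $k$, because $2^t=k^8$, $N\le10n\Lambda^2$ and $n\le(\alpha\eps)^{-3}\le k^7$.

If $\|Y\|\le1/2$, then $\sum_{x\notin H}X_x\preceq3\sum_{x\in H}X_x+16tI$. Since $2t\le\Lambda$, inequality~\eqref{eq:spectral} holds with $G=[k]\setminus H$. Otherwise take $G=\emptyset$. Then $\E\xi^*\le k/100$, and the rest of the proof is unchanged.
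\end{proof}

For constant $\eps$ and $n=\Theta(n_0)$ we have $k=\tilde\Theta(\sqrt n)$. A second phase thus lowers the required memory from $\tilde\Theta(\sqrt n)$ to $O(\log^2n)$ bits.

\subsection{Summary of results}

For $\mathrm{Est}(h,\alpha,B)$ with constant $B\ge9$, $\eps\le1$ and $h\le1/(\alpha\,\mathrm{polylog})$, the bounds are as follows.
\begin{itemize}
\item Without privacy, a predictor on the server gives logarithmic memory with $O(\alpha^{-2})$ clients.
\item Under LDP, a broadcast of $20h$ bits gives logarithmic memory with $O((\alpha\eps)^{-2})$ clients.
\item With a constant number of rounds, a broadcast below a small constant times $h$, and $S\ge\mathrm{polylog}$, the optimal number of clients is $\tilde\Theta((1+h/S)(\alpha\eps)^{-2})$.
\item With any number of rounds, $\tilde O((\alpha\eps)^{-2})$ clients force $S+D=\tilde\Omega(h)$.
\end{itemize}

\section{Conclusion}

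Local privacy makes the location of a learned model matter. In the worst case, at a near-optimal number of clients, a model kept on the server saves almost no memory, while the same model on the clients reduces the memory to a logarithm. This justifies the two-phase design of~\cite{ZLY} against every non-interactive alternative in our model.

Our bounds assume pure LDP with $\eps\le1$ and one report per client, and we have not optimized the logarithmic factors. The dependence on $n$ is tight only for few rounds, and we do not know whether Theorem~\ref{thm:tight} holds without its factors of $R$. We also count the total length of a common broadcast. The tradeoff remains open when each client receives its own short message.

\end{document}
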